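\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\def\X{{\mathbf X}}
\def\Y{{\mathbf Y}}
\def\Z{{\mathbf Z}}
\def\x{{\mathbf x}}
\def\z{{\mathbf z}}
\def\E{{\mathbb E}}
\def\veta{{\boldsymbol\eta}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Conjunctions Maximize the Mutual Information\\ at Their Bias when Uniform Inputs Are Erased}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among Boolean functions of a given bias, canalizing functions are known to maximize the mutual information between the output and one input. We let all inputs be observed together, each erased independently with its own probability. For uniform inputs we prove an upper bound on the mutual information that holds for every bias and contains the uniform single-input result. When the less likely output has probability $2^{-k}$ for an integer $k$, a conjunction of $k$ inputs attains the bound, whatever the erasure probabilities are. For product distributions we determine, for every bias, the largest sum of single-input mutual informations in the limit where each input has one value of vanishing probability.
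\end{abstract}

\section{Introduction}
Boolean networks are a standard model of gene regulation \cite{K69}. Many update rules in such networks are \emph{canalizing}, meaning that a single input can force the output \cite{SJ08}, and such rules tend to stabilize the dynamics \cite{KPST04}. It is natural to ask whether they also transmit information well.

Klotz, Kracht, Bossert and Schober \cite{KKBS12} showed that, for a fixed bias, canalizing functions maximize the mutual information between the output and one prescribed input. The journal version \cite{KKBS14} treats one prescribed set of inputs, and Courtade \cite{C15} gave short proofs by coupling. In these results the function can be tailored to the observed variables. This is no longer possible when the observed set is random. For that case, the best bound we know of is the classical one of Shearer type, Eq.~\eqref{eq:shearer} below. Its first-order form says that the single-input informations add up to at most the output entropy \cite{HSB}.

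Much more is known when the inputs are flipped rather than erased. Courtade and Kumar \cite{CK14} conjectured that a single variable is then the most informative function. Javanmard and Woodruff \cite{JW26} proved the coordinate-wise version without assuming balance. Several recent preprints prove the full conjecture \cite{CGJ26,KT26,MB26,KS26}, and \cite{KS26} gives a bias-dependent refinement. However, the proposal of \cite{CK14} that lexicographic functions are optimal at each fixed bias is false: Kindler, O'Donnell and Witmer \cite{KOW15} showed that Hamming balls can beat conjunctions of the same small mean.

In this paper we show that, under erasures, conjunctions are optimal. For uniform inputs, every integer $k\ge1$ and arbitrary erasure probabilities, a conjunction of the $k$ most reliably observed inputs maximizes the mutual information among all functions that are true with probability $2^{-k}$. This follows from a bound valid for every bias, of which the uniform case of \cite{KKBS12} is a special case. For product distributions we prove a sharp first-order inequality. It shows that disjunctions of rare events asymptotically maximize the sum of the single-input informations.

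The proofs combine induction on the dimension with a differential inequality, in the spirit of the Bellman function arguments of \cite{B97,CGJ26}. The main ingredient is a strengthening of the entropic level-one inequality of Impagliazzo, Moore and Russell \cite{IMR}. It exploits the fact that a set with nearly independent coordinates is nearly a product set, a principle also used in \cite{EFKY}.

Section \ref{sec:def} fixes the notation. Section \ref{sec:MI} contains the results, first for uniform and then for product distributed inputs. Section \ref{sec:disc} discusses their scope. The auxiliary inequalities are proved in the Appendix.

\section{Basic Definitions and Notation}\label{sec:def}
\subsection{Boolean Functions and Fourier Coefficients}
Let $\Omega=\{-1,+1\}$, and let $\X=(X_1,\dots,X_n)\in\Omega^n$ have independent, nonconstant components. We describe the bias of a Boolean function (BF) $f:\Omega^n\to\Omega$ by
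\[
\alpha=\Pr[f(\X)=+1]=\tfrac12\big(1+\hat f(\emptyset)\big),\qquad \hat f(\emptyset)=\E[f(\X)].
\]
For uniform inputs and $\alpha>0$, let $\hat f(\{i\})=\E[f(\X)X_i]$ and put
\[
k=\log_2\frac1\alpha\in[0,n],\qquad \delta_i=\frac{|\hat f(\{i\})|}{2\alpha}\in[0,1].
\]
The number $k$ need not be an integer. The two functions obtained by fixing $x_i$ equal $+1$ with probabilities $\alpha(1\pm\delta_i)$.

\subsection{Canalizing Functions}
\begin{definition}
A BF is \emph{canalizing} in variable $i$, with input value $a_i$ and output value $b_i$, if $x_i=a_i$ implies $f(\x)=b_i$. It is a \emph{conjunction of order $k$} if $f^{-1}(+1)$ is obtained by fixing $k$ coordinates.
\end{definition}

A conjunction is canalizing, with $b_i=-1$, in every variable on which it depends.

\subsection{Erasures}
The observation $\Y$ is obtained from $\X$ by replacing each $X_j$ by an erasure symbol with probability $\eta_j$. The erasures are independent of each other and of $\X$. We number the variables so that
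\[
0\le\eta_1\le\dots\le\eta_n\le1,
\]
and write $\veta=(\eta_1,\dots,\eta_n)$.

\section{Mutual Information of Boolean Functions}\label{sec:MI}
Information is measured in nats. We write $h$ for the binary entropy function, $d(u\|v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}$ for the binary divergence, and
\[
MI(f(\X);\Y)=h(\alpha)-H(f(\X)|\Y)
\]
for the mutual information.

We first recall the classical bound. Let $S$ be the set of erased positions. The chain rule and the independence of the inputs give
\[
H(f(\X)|\X_{S^c})=\sum_{i\in S}MI(f(\X);X_i|\X_{<i},\X_{S^c})\ge\sum_{i\in S}MI(f(\X);X_i|\X_{<i}).
\]
Averaging over $S$, we obtain
\begin{equation}\label{eq:shearer}
H(f(\X)|\Y)\ge\eta_1h(\alpha).
\end{equation}

We will also use the expansion
\begin{equation}\label{eq:series}
\frac{h(t)}t=\ln\frac1t+\sum_{q\ge2}\frac{1-t^{q-1}}{q(q-1)},\qquad 0<t\le1.
\end{equation}
Put $c_q=1-2^{1-q}$. Taking $t=\frac12$ shows that $\sum_{q\ge2}\frac{c_q}{q(q-1)}=\ln2$.

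\subsection{Mutual Information under Uniform Distribution}
For $\alpha=2^{-k}$ with real $k\in[0,n]$, let $\kappa_j=\min\{1,\max\{0,k-j+1\}\}$. Thus the first $\lfloor k\rfloor$ of the $\kappa_j$ equal $1$, the next equals $k-\lfloor k\rfloor$, and the others vanish. Define $B(0;\veta)=0$ and
\begin{equation}\label{eq:B}
B(\alpha;\veta)=\alpha\sum_{q\ge2}\frac1{q(q-1)}\Bigg[1+c_q\sum_{j=1}^n\kappa_j\eta_j-\prod_{j=1}^n(1-c_q\eta_j)^{\kappa_j}\Bigg].
\end{equation}

\begin{proposition}\label{prop:main}
Let $f$ be a BF with uniform inputs and $0<\alpha\le\frac12$, and let $k=\log_2(1/\alpha)$. For all erasure probabilities,
\begin{equation}\label{eq:main}
MI(f(\X);\Y)\le h(\alpha)-B(\alpha;\veta).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $k$ is an integer, every conjunction of order $k$ in the variables $1,\dots,k$ attains equality.
\item[(b)] If $k$ is an integer and $\eta_1=\dots=\eta_n\in(0,1)$, only the conjunctions of order $k$ attain equality.
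\item[(c)] If $k$ is arbitrary and $\eta_j=1$ for all $j>k$, equality holds whenever $f$ is canalizing, with output value $-1$, in each of the variables $1,\dots,\lfloor k\rfloor$.
\end{enumerate}
\end{proposition}

The assumption $\alpha\le\frac12$ loses nothing, since $f$ may be replaced by $-f$. Part (c) with $\veta=(0,1,\dots,1)$ is the uniform case of \cite{KKBS12}.

\begin{IEEEproof}
We prove, by induction on $n$, that
\begin{equation}\label{eq:claim}
H(f(\X)|\Y)\ge B(\alpha;\veta)
\end{equation}
for every BF, with no restriction on $\alpha$. For constant functions both sides vanish.

\emph{Step 1: the case $0<k\le1$.} By concavity of $x^k$,
\begin{equation}\label{eq:jensen}
(1-c_q\eta_1)^k\ge1-\eta_1+\eta_1(1-c_q)^k=1-\eta_1+\eta_1\alpha^{q-1}.
\end{equation}
With Eq.~\eqref{eq:series} this gives $B(\alpha;\veta)\le\eta_1h(\alpha)$, so Eq.~\eqref{eq:claim} follows from Eq.~\eqref{eq:shearer}. In particular, this settles $n=1$.

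\emph{Step 2: a differential inequality.} Let $n\ge2$ and $k\ge1$. For $\theta\in[\eta_1,1]$, replace each $\eta_j$ by $\max\{\eta_j,\theta\}$, and call the two sides of Eq.~\eqref{eq:claim} $H(\theta)$ and $B(\theta)$. Both are continuous, and $H(1)=B(1)=h(\alpha)$ by Eq.~\eqref{eq:series}.

The points $\eta_j$ cut $(\eta_1,1)$ into finitely many open intervals. On such an interval the first $m\ge1$ erasure probabilities equal $\theta$, and the others are larger and constant. For $i\le m$, let $H_i$ and $B_i$ be the averages of the two sides of Eq.~\eqref{eq:claim} over the two functions obtained by fixing $x_i$, with the $i$-th erasure probability deleted.

The conditional entropy is affine in the $i$-th erasure probability, and it equals $H_i$ when that probability is zero. The induction hypothesis gives $H_i\ge B_i$. Hence
\begin{equation}\label{eq:dH}
\theta H'(\theta)=\sum_{i\le m}(H-H_i)\le\sum_{i\le m}(H-B_i).
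\end{equation}
In Step 3 we show that
\begin{equation}\label{eq:dB}
\theta B'(\theta)\ge\sum_{i\le m}(B-B_i).
\end{equation}
Subtracting gives $\theta(H-B)'\le m(H-B)$, so $\theta^{-m}(H-B)$ is nonincreasing on the interval. Starting at $\theta=1$ and moving down through the intervals, we get $H\ge B$ on $(\eta_1,1]$. By continuity this also holds at $\theta=\eta_1$, which is Eq.~\eqref{eq:claim}.

\emph{Step 3: proof of Eq.~\eqref{eq:dB}.} We treat each $q$ in Eq.~\eqref{eq:B} separately. Put $\lambda_j=1-c_q\max\{\eta_j,\theta\}$ and $\lambda=1-c_q\theta\in(0,1)$. Then $\lambda_j\le\lambda$, with equality for $j\le m$. The bracket in Eq.~\eqref{eq:B} is
\[
\Phi(k)=1+\sum_j\kappa_j(1-\lambda_j)-\Pi,\qquad \Pi=\prod_j\lambda_j^{\kappa_j}.
\]
It is nondecreasing in $k$ and nonincreasing in each $\lambda_j$. Since $\theta\,d\lambda/d\theta=-(1-\lambda)$,
\begin{equation}\label{eq:dPhi}
\theta\frac{d\Phi}{d\theta}=\min\{k,m\}\,(1-\lambda)\Big(1+\frac\Pi\lambda\Big).
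\end{equation}
As $\Pi\le\lambda$, this is bounded uniformly in $q$, so the series may be differentiated termwise.

Let $\Phi_*$ be the bracket formed from $\lambda_2,\dots,\lambda_n$, and let $k_i^\pm=k-\log_2(1\pm\delta_i)$. Define
\[
\Delta_i=\Phi(k)-\frac{1+\delta_i}2\Phi_*(k_i^+)-\frac{1-\delta_i}2\Phi_*(k_i^-),
\]
where the last term is omitted if $\delta_i=1$. It suffices to show that $\sum_{i\le m}\Delta_i$ is at most the right side of Eq.~\eqref{eq:dPhi}.

Suppose first that $m\le k$. Since $k_i^\pm\ge k-1$,
\[
\Delta_i\le\Phi(k)-\Phi_*(k-1)=(1-\lambda)\Big(1+\frac\Pi\lambda\Big),
\]
and summing over $i\le m$ gives the claim.

Now suppose that $m>k$. Then $\Pi=\lambda^k$ and $\Phi(k)=1+k(1-\lambda)-\lambda^k$, while $\Phi_*(s)\ge1+s(1-\lambda)-\lambda^s$ for all $s\in[0,n-1]$. Write $\lambda=2^{-\nu}$ with $\nu>0$, and define
\begin{equation}\label{eq:Dgamma}
D(\delta)=\ln2-h\Big(\frac{1-\delta}2\Big),\qquad
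\gamma_\nu(\delta)=\frac{(1+\delta)^{1+\nu}+(1-\delta)^{1+\nu}-2}{2(2^\nu-1)}.
\end{equation}
Substituting $s=k_i^\pm$ yields
\[
\Delta_i\le(1-\lambda)\Big(\frac{D(\delta_i)}{\ln2}+\lambda^{k-1}\gamma_\nu(\delta_i)\Big).
\]
The right sides are nonnegative. By Lemma \ref{lem:level} in the Appendix, their sum over all $i$ is at most $k(1-\lambda)(1+\lambda^{k-1})$. This proves Eq.~\eqref{eq:dB}, and with it Eq.~\eqref{eq:main}.

\emph{Step 4: equality.} Let $g=\Pr[f(\X)=+1\,|\,\Y]$. Then
\[
H(f(\X)|\Y)=\E[h(g)]=\alpha\,\E\big[h(g)/g\,\big|\,f(\X)=+1\big].
\]
In cases (a) and (c), let $N$ be the number of erasures among the first $\lfloor k\rfloor$ inputs. It is independent of $f(\X)$, and $g=2^{-(k-\lfloor k\rfloor)-N}$ whenever $f(\X)=+1$. Conditionally on this event, $\log_2(1/g)$ therefore has mean $\sum_j\kappa_j\eta_j$, and $g^{q-1}$ has mean $\prod_j(1-c_q\eta_j)^{\kappa_j}$. Equality follows from Eq.~\eqref{eq:series}.

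In case (b), suppose that $f$ is not a conjunction. Then $m=n>k$, and Lemma \ref{lem:level} is strict. Hence Eq.~\eqref{eq:dB} is strict on $(\eta_1,1)$, and so is Eq.~\eqref{eq:main}.
\end{IEEEproof}

For $k>1$ and $0<\eta_1<1$, Eq.~\eqref{eq:jensen} is strictly reversed. Since $B$ is nondecreasing in each $\eta_j$, Proposition \ref{prop:main} then strictly improves Eq.~\eqref{eq:shearer}.

The maximum found in \cite{KKBS12} for a single uniform input is $h(\alpha)-\frac12h(2\alpha)$. All inputs together can carry at most $k$ times this amount.

\begin{corollary}\label{cor:sum}
Let $f$ have uniform inputs and $0<\alpha\le\frac12$, and let $w_1\ge\dots\ge w_n\ge0$. Then
\[
\sum_{i=1}^nw_i\,MI(f(\X);X_i)\le\Big(h(\alpha)-\frac12h(2\alpha)\Big)\sum_{i=1}^n\kappa_iw_i.
\]
If $k$ is an integer, a conjunction of the first $k$ variables attains equality.
\end{corollary}
\begin{IEEEproof}
Take $\eta_i=1-\varepsilon w_i$. Both sides of Eq.~\eqref{eq:main} vanish at $\varepsilon=0$, and the left side has derivative $\sum_iw_iMI(f(\X);X_i)$ there. By Eq.~\eqref{eq:series}, the right side has derivative
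\[
\alpha\sum_{q\ge2}\frac{c_q\big(1+(2\alpha)^{q-1}\big)}{q(q-1)}\sum_i\kappa_iw_i=\Big(h(\alpha)-\frac12h(2\alpha)\Big)\sum_i\kappa_iw_i.
\]
Termwise differentiation is justified as follows. The ratio $w_i/(1-c_q+c_q\varepsilon w_i)$ is largest for $i=1$, and $\kappa_1=1$, so each product in Eq.~\eqref{eq:B} has derivative in $[0,kw_1]$. The equality case follows from Proposition \ref{prop:main}(a).
\end{IEEEproof}

\subsection{Mutual Information under Product Distribution}
For product distributed inputs we consider the sum of the single-input informations. For each $i$, fix a value $a_i\in\Omega$ and put
\[
p_i=\Pr[X_i=a_i],\qquad \ell_i=-\ln(1-p_i),\qquad u_i=\Pr[f(\X)=+1\,|\,X_i=a_i].
\]
The \emph{disjunction} on a nonempty set of variables equals $+1$ exactly when $x_i=a_i$ for some $i$ in that set. It is canalizing in all these variables. Let $\Gamma(\alpha)=\ln\alpha\cdot\ln(1-\alpha)$, with $\Gamma(0)=\Gamma(1)=0$.

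\begin{proposition}\label{prop:prod}
Every nonconstant BF with product distributed inputs satisfies
\begin{equation}\label{eq:prod}
\sum_{i=1}^n\ell_i\,d(u_i\|\alpha)\le\Gamma(\alpha),
\end{equation}
with equality for disjunctions. If $p_i\le p\le\frac12$ for all $i$, then
\begin{equation}\label{eq:prodMI}
\sum_{i=1}^nMI(f(\X);X_i)\le\Big(1+\frac p{\alpha(1-\alpha)}\Big)\Gamma(\alpha),
\end{equation}
and for a disjunction this sum is at least $(1-p)\Gamma(\alpha)$.
\end{proposition}
\begin{IEEEproof}
We prove Eq.~\eqref{eq:prod} by induction on $n$, reading both sides as zero for constant functions. Let $\beta=u_n$ and $v_i=\Pr[f(\X)=+1\,|\,X_i=a_i,X_n=a_n]$, so that $v_n=\beta$.

We vary the law of $X_n$ by treating $\ell_n=s>0$ as a parameter. Then $\alpha\in(0,1)$, the numbers $\beta$ and $v_i$ are constant, and
\[
\frac{d\alpha}{ds}=\beta-\alpha,\qquad\frac{du_i}{ds}=v_i-u_i.
\]
Let $\chi$ and $c\ge0$ be as in Lemma \ref{lem:two} in the Appendix. For every $i\le n$,
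\begin{align*}
\frac d{ds}d(u_i\|\alpha)&=v_i\ln\frac{u_i}\alpha+(1-v_i)\ln\frac{1-u_i}{1-\alpha}-d(u_i\|\alpha)-\chi(u_i)\\
&\le d(v_i\|\beta)+\ln\big(1+\chi(u_i)\big)-\chi(u_i)-d(u_i\|\alpha)\\
&\le d(v_i\|\beta)-(1+c)\,d(u_i\|\alpha).
\end{align*}
The first inequality is Jensen's, since $1+\chi(u)=\beta\frac u\alpha+(1-\beta)\frac{1-u}{1-\alpha}$. The second is Lemma \ref{lem:two}. If $u_i\in\{0,1\}$, then $u_i=v_i$ for all $s$, and the computation holds with $0\ln0=0$.

Let $L(s)$ be the left side of Eq.~\eqref{eq:prod}. The induction hypothesis for the restriction $x_n=a_n$ gives the first of the following inequalities, and the definition of $c$ gives the second:
\begin{align*}
L'(s)&\le d(\beta\|\alpha)+\Gamma(\beta)-(1+c)L(s),\\
\frac d{ds}\Gamma(\alpha)&\ge d(\beta\|\alpha)+\Gamma(\beta)-(1+c)\Gamma(\alpha).
\end{align*}
Hence $L-\Gamma(\alpha)$ is decreasing wherever it is positive.

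Its limit as $s\to0$ is at most zero. If the restriction $x_n=-a_n$ is nonconstant, this is the induction hypothesis. If that restriction is constant, say equal to $-1$, then $\alpha=(1-e^{-s})\beta$ and $u_i=(1-e^{-s})v_i$ for $i<n$, so both $L$ and $\Gamma(\alpha)$ tend to zero. This proves Eq.~\eqref{eq:prod}.

For a disjunction, $u_i=1$ on its variables and $u_i=\alpha$ elsewhere, and the $\ell_i$ of its variables sum to $-\ln(1-\alpha)$. This gives equality.

Finally,
\[
MI(f(\X);X_i)=p_i\,d(u_i\|\alpha)+(1-p_i)\,d\Big(\alpha-\frac{p_i(u_i-\alpha)}{1-p_i}\,\Big\|\,\alpha\Big).
\]
By the standard bounds $2(u-\alpha)^2\le d(u\|\alpha)\le\frac{(u-\alpha)^2}{\alpha(1-\alpha)}$, the second term lies between $0$ and $\frac{p_i^2}{\alpha(1-\alpha)}d(u_i\|\alpha)$. Since $(1-p)\ell_i\le p_i\le\ell_i$, the remaining claims follow.
\end{IEEEproof}

Every $\alpha\in(0,1)$ is realized by a disjunction of $n$ inputs with $p_i=1-(1-\alpha)^{1/n}$. Therefore the supremum of $\sum_iMI(f(\X);X_i)$ at bias $\alpha$, taken over all $n$, all $f$ and all product distributions with $\max_ip_i\le p$, tends to $\ln\alpha\cdot\ln(1-\alpha)$ as $p\to0$.

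\section{Discussion and Conclusion}\label{sec:disc}
Proposition \ref{prop:main} solves the fixed-bias problem for uniform inputs at every bias $2^{-k}$ with integer $k$, in every dimension and for all erasure probabilities. For example, at $\alpha=\frac14$ and $\eta_j=\frac12$ the maximum is about $0.358$ bit, whereas Eq.~\eqref{eq:shearer} allows $0.406$ bit. For balanced functions of rare inputs, Proposition \ref{prop:prod} replaces the bound of one bit from \cite{HSB} by the sharp limiting value of $\ln2\approx0.693$ bit.

Proposition \ref{prop:main} also links the two properties usually attributed to canalizing rules. When almost everything is erased, it reduces to Corollary \ref{cor:sum}, a statement about information. When all $\eta_j$ equal $\eta\to0$, it reduces to the edge-isoperimetric inequality, which says that the average sensitivity is at least $2\alpha k$. Conjunctions are optimal at both ends and everywhere in between.

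Two questions remain open. For non-integer $k$ the bound \eqref{eq:main} holds, but we have shown it to be attained only in case (c). For non-uniform inputs we have treated only the sum of single-input informations, and Eq.~\eqref{eq:prodMI} is sharp only in the limit $p\to0$.

\appendix
Lemmas \ref{lem:scalar}--\ref{lem:weak} prepare the level-one inequality of Lemma \ref{lem:level}. With $D$ and $\gamma_\nu$ from Eq.~\eqref{eq:Dgamma}, put
\[
e_\nu(\delta)=\gamma_\nu(\delta)\ln2-D(\delta),
\]
so that $e_\nu(0)=e_\nu(1)=0$. Recall that $D(\delta)=\sum_{j\ge1}\frac{\delta^{2j}}{2j(2j-1)}$. In particular, $D(\delta)/\delta^2$ is increasing and at most $\ln2$.

\begin{lemma}\label{lem:scalar}
If $\nu\ge2$, then $e_\nu\le e_1$ on $[0,1]$. If $0<\nu\le2$, then:
\begin{enumerate}
\item[(a)] $\gamma_\nu(\delta)\ln2+D(\delta)\le2\delta^2\ln2$, strictly for $0<\delta<1$;
\item[(b)] $e_\nu(\delta)\le\frac23\nu e^{-\nu/2}D(\delta)$;
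\item[(c)] for $t=\frac{1-\delta}2>0$ and every integer $m\ge1$,
\[
e_\nu(\delta)\le t\Big(\frac\nu2(m-1)+\max\Big\{0,\ln\frac1{2mt}\Big\}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $\omega=\frac{\nu\ln2}{2^\nu-1}\in(0,1)$ and $s_x(\delta)=\frac12\big[(1+\delta)^x+(1-\delta)^x\big]$. The functions $\gamma_\nu$ and $D$ vanish at $0$ together with their first derivatives, and
\[
\gamma_\nu''\ln2=\omega(1+\nu)s_{\nu-1},\qquad D''=s_{-1}=\sum_{j\ge0}\delta^{2j}.
\]
For $\nu\ge2$ the function $s_{\nu-1}$ is nondecreasing, hence so is $\gamma_\nu(\delta)/\delta^2$. This gives $\gamma_\nu(\delta)\le\delta^2=\gamma_1(\delta)$.

From now on let $\nu\le2$. The inequalities $1\le y\coth y\le1+y^2/3$, with $y=\frac12\nu\ln2$, give
\begin{equation}\label{eq:omega}
1-\frac{\nu\ln2}2\le\omega\le1-\frac{\nu\ln2}2+\frac{(\nu\ln2)^2}{12}.
\end{equation}

(a) The coefficients $\binom{\nu-1}{2j}$ of $s_{\nu-1}$ are at least $-\frac18$, and $\omega(1+\nu)\le3$. So $\gamma_\nu\ln2+D$ is a series in $\delta^2,\delta^4,\dots$ with positive coefficients. Its value at $1$ is $2\ln2$, which proves (a).

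(b) Since $s_x$ is convex in $x$, we have $s_{\nu-1}\le\max\{s_{-1},s_1\}=s_{-1}$. Hence $e_\nu\le(\omega(1+\nu)-1)D$. By Eq.~\eqref{eq:omega},
\[
\frac{\omega(1+\nu)-1}\nu\le0.6535-0.3065\nu+0.0401\nu^2\le\frac23\Big(1-\frac\nu2+\frac{\nu^2}{12}\Big)\le\frac23e^{-\nu/2}.
\]
In the middle step the difference is at least $0.0131-0.0269\nu+0.0154\nu^2$, which has negative discriminant. The last step uses the cubic Taylor lower bound for $e^{-\nu/2}$ and $\nu\le2$.

(c) Let $\zeta(y)=y-\frac\omega\nu(1-e^{-\nu y})$. Then
\[
e_\nu(\delta)=(1-t)\,\zeta\big(-\ln(1+\delta)\big)+t\,\zeta\Big(\ln\frac1{2t}\Big).
\]
The function $\zeta$ is convex and vanishes at $-\ln2$ and at $0$, so the first term is at most zero. For $y\ge0$, Eq.~\eqref{eq:omega} gives $0\le\zeta'(y)\le\min\{1,\frac12\nu\ln2+\nu y\}$. Therefore
\[
\zeta(y)\le\frac\nu2\ln m\,\ln(2m)+\max\{0,y-\ln m\}.
\]
It remains to note that $\ln m\,\ln(2m)\le m-1$. This is checked directly for $m\le4$, and for $m\ge4$ the left side has derivative less than $1$.
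\end{IEEEproof}

In Lemmas \ref{lem:strong}--\ref{lem:level} the inputs are uniform and $A=f^{-1}(+1)$ is nonempty. Let $\Z$ have the uniform law $P$ on $A$, and let $Q$ be the product of the marginals of $P$. After changing signs of variables, we may assume that $\Pr[Z_i=-1]=t_i:=\frac{1-\delta_i}2$. The divergence of $P$ from $Q$ is
\begin{equation}\label{eq:T}
T=\sum_ih(t_i)-\ln|A|=k\ln2-\sum_iD(\delta_i).
\end{equation}
The inequality $T\ge0$ is the one used in \cite{IMR}. Equality means $P=Q$, which holds exactly when $f$ is a conjunction. The next lemma bounds $T$ from below using the variables with $\delta_i$ near $1$.

\begin{lemma}\label{lem:strong}
Let $G\subseteq\{1,\dots,n\}$, and let $r_i>0$ satisfy $\prod_{i\in G}(1+r_i)\le\frac54$. Then
\[
T\ge\sum_{i\in G}\big(h(t_i)+t_i\ln r_i\big).
\]
\end{lemma}
\begin{IEEEproof}
We have $\ln|A|\le\sum_{i\notin G}h(t_i)+H(\Z_G|\Z_{G^c})$. So it suffices to show that
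\[
H(\Z_G|\Z_{G^c})\le-\E\ln r(\Z_G),\qquad\text{where }r(\z)=\prod_{i\in G:\,z_i=-1}r_i\le1.
\]
Given $\Z_{G^c}$, the vector $\Z_G$ is uniform on a set $C$ of some size $N+1$. We claim that
\[
-\sum_{\z\in C}\ln r(\z)\ge(N+1)\ln(N+1).
\]
This is clear for $N=0$. Otherwise, choose $N$ points of $C$ different from $(+1,\dots,+1)$. Their values $r(\z)$ sum to at most $\frac14$. By the AM--GM inequality, the left side is at least $N\ln(4N)$. This is at least $(N+1)\ln(N+1)$, because $(N+1)(1+1/N)^N\le2^N\cdot2^N$. Dividing by $N+1$ and averaging over $\Z_{G^c}$ completes the proof.
\end{IEEEproof}

For the variables with small $\delta_i$ we use the classical idea of bounding concentration by a characteristic function. Fang and Huang \cite{FH26} use trigonometric comparison functions for the quadratic level-one problem.

\begin{lemma}\label{lem:weak}
If $T\le0.19$, then $\sum_{i:\,\delta_i\le0.4}D(\delta_i)\le3.8\,T$.
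\end{lemma}
\begin{IEEEproof}
Let $K(x)=\max\{1+x,0\}\,e^{-x}$. We first show that
\begin{equation}\label{eq:cos}
F(x):=\tfrac58+\tfrac38\cos x-K(x)\ge0\qquad\text{for all real }x.
\end{equation}
Since $K(-x)\le K(x)$ for $x\ge0$, we may assume $x\ge0$. On $[0,1]$,
\[
1-K(x)=x^2\int_0^1se^{-sx}\,ds\ge\Big(1-\frac2e\Big)x^2\ge\tfrac38(1-\cos x).
\]
For $x\ge2.7$ we have $K(x)<\frac14$. On $[1,2.7]$ we have $F''\le\frac38$, so on a subinterval of length $l$ the function $F$ lies at most $3l^2/64$ below its chord. The values $F(1)>0.09$, $F(2)>0.06$ and $F(2.7)>0.03$ now give Eq.~\eqref{eq:cos}.

On the support of $Q$, which contains $A$, let $W(\z)=\ln(|A|\,Q(\z))$. Then $\E_PW=-T$, and $P=Qe^{-W}$ on $A$. Hence
\[
1=\E_P[1+W+T]\le e^T\,\E_QK(W+T),
\]
and Eq.~\eqref{eq:cos} gives
\begin{equation}\label{eq:char}
e^{-T}\le\tfrac58+\tfrac38\big|\E_Qe^{\mathrm iW}\big|.
\end{equation}

Under $Q$, the variable $W$ is a sum of independent terms, one for each coordinate. The characteristic function therefore factors, and each factor has modulus at most $1$. Suppose that $x=\delta_i^2\le0.16$. Since $\arcsin\delta_i\le\operatorname{artanh}\delta_i<\pi/2$, the squared modulus of the $i$-th factor is
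\[
1-(1-x)\sin^2(\operatorname{artanh}\delta_i)\le1-x+x^2=\frac{1+x^3}{1+x}\le e^{-x+x^2/2+x^3}\le e^{-0.89x}.
\]
Also $D(\delta_i)\le xD(0.4)/0.16\le0.515x$, so the modulus is at most $e^{-0.86D(\delta_i)}$. By Eq.~\eqref{eq:char},
\[
0.86\sum_{i:\,\delta_i\le0.4}D(\delta_i)\le-\ln\frac{8e^{-T}-5}3\le3.26\,T.
\]
The last step holds because the middle expression is convex in $T$, vanishes at $0$, and is less than $0.619$ at $T=0.19$. Finally, $3.26/0.86<3.8$.
\end{IEEEproof}

\begin{lemma}\label{lem:level}
Let $k\ge1$, $\nu>0$ and $w=2^{-\nu(k-1)}$. Then
\begin{equation}\label{eq:level}
\sum_{i=1}^n\Big(\frac{D(\delta_i)}{\ln2}+w\gamma_\nu(\delta_i)\Big)\le(1+w)k,
\end{equation}
with equality if and only if $f$ is a conjunction.
\end{lemma}
\begin{IEEEproof}
By Eq.~\eqref{eq:T}, the inequality is equivalent to
\begin{equation}\label{eq:excess}
\sum_ie_\nu(\delta_i)\le\big(1+2^{\nu(k-1)}\big)T.
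\end{equation}
For a conjunction both sides vanish. So we assume $T>0$ and prove strict inequality. By Lemma \ref{lem:scalar}, the case $\nu>2$ follows from the case $\nu=1$. Hence let $\nu\le2$.

\emph{Case 1: $k\le2$.} If every $\delta_i$ is $0$ or $1$, the left side of Eq.~\eqref{eq:excess} is zero and we are done. Otherwise we use a bound of Fu, Wei and Yeung \cite{FWY01}, whose proof is short. The odd part of the indicator of $A$ has squared norm at most $\alpha/2$, and its first-order Fourier coefficients are $\alpha\delta_i$. By Parseval's identity,
\[
\sum_i\delta_i^2\le\frac1{2\alpha}=2^{k-1}\le k.
\]
The $i$-th term in Eq.~\eqref{eq:level} equals
\[
(1-w)\frac{D(\delta_i)}{\ln2}+w\Big(\frac{D(\delta_i)}{\ln2}+\gamma_\nu(\delta_i)\Big).
\]
By Lemma \ref{lem:scalar}(a), this is at most $(1+w)\delta_i^2$, strictly for $0<\delta_i<1$. Summing proves the claim.

\emph{Case 2: $k>2$ and $T\ge0.19$.} Put $x=\nu(k-1)\ln2$ and $b=3.51e^{-\nu/2}$. Lemma \ref{lem:scalar}(b) and Eq.~\eqref{eq:T} give
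\[
\sum_ie_\nu(\delta_i)\le\tfrac23\nu e^{-\nu/2}k\ln2\le b\,(x+\nu\ln2)\,T.
\]
Since $bx-e^x\le b\ln b-b$,
\[
b(x+\nu\ln2)-e^x\le b(\ln b-1+\nu\ln2)\le(0.9+0.68\nu)e^{-\nu/2}<1.
\]
The last step uses $0.9+0.68\nu<1+\nu/2+\nu^2/8$. Thus Eq.~\eqref{eq:excess} is strict.

\emph{Case 3: $k>2$ and $T<0.19$.} Lemma \ref{lem:strong}, with $G=\{i\}$ and $r_i=\frac14$, gives $h(t_i)-t_i\ln4<0.19$. The function $h(t)-t\ln4$ is concave and exceeds $0.194$ at $t=\frac19$ and at $t=0.3$. So each variable has either $\delta_i<0.4$ or $t_i<\frac19$.

For the variables of the first kind, Lemmas \ref{lem:scalar}(b) and \ref{lem:weak} give
\begin{equation}\label{eq:weaksum}
\sum_{i:\,\delta_i<0.4}e_\nu(\delta_i)\le3.8\cdot\tfrac23\nu e^{-\nu/2}\,T\le0.77(1+\nu)T.
\end{equation}
Here we bounded $\nu e^{-\nu/2}$, which is concave on $[0,2]$, by its tangent $\frac12e^{-1/2}(1+\nu)$ at $\nu=1$.

Variables with $t_i=0$ contribute nothing. Let $S=\{i:0<t_i<\frac19\}$. We claim that
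\begin{equation}\label{eq:strongsum}
\sum_{i\in S}e_\nu(\delta_i)\le\big(1+0.41\nu(k-1)\big)T.
\end{equation}
We may assume $m=|S|\ge1$. For $t\le\frac19$, concavity gives $-(1-t)\ln(1-t)\ge8t\ln\frac98$. Moreover, $e^{2/9}<\frac54$ and $\frac29(\frac98)^8>0.57$. Let $G\subseteq S$, and let $\pi_i>0$ satisfy $\sum_{i\in G}\pi_i\le1$. Lemma \ref{lem:strong} with $r_i=\frac29\pi_i$ then yields
\begin{equation}\label{eq:pi}
T\ge\sum_{i\in G}t_i\ln\frac{0.57\,\pi_i}{t_i}.
\end{equation}

First take $\pi_i=t_i/\tau_G$, where $\tau_G=\sum_{i\in G}t_i$. This gives $T\ge\tau_G\ln(0.57/\tau_G)$. By concavity, the right side exceeds $0.196$ for $\tau_G\in[0.14,0.26]$. If $\tau_S\ge0.14$, adding the elements of $S$ one at a time would produce such a set $G$. Hence
\[
\tau_S<0.14\qquad\text{and}\qquad T\ge\tau_S\ln\frac{0.57}{0.14}\ge1.4\,\tau_S.
\]

Next we bound $m$. The probability that $Z_i=+1$ for all $i\in S$ is at least $1-\tau_S>0.86$ and at most $2^{n-m}/|A|=2^{k-m}$. Therefore $m<k+\frac14$. It follows that $m-1\le\frac87(k-1)$ if $m\ge3$, and the same holds for $m\le2$ because $k>2$.

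Finally, take $\pi_i=1/m$ and $G=\{i\in S:2mt_i<1\}$ in Eq.~\eqref{eq:pi}. This gives
\[
\sum_{i\in S}t_i\max\Big\{0,\ln\frac1{2mt_i}\Big\}\le T.
\]
By Lemma \ref{lem:scalar}(c), the left side of Eq.~\eqref{eq:strongsum} is at most
\[
T+\frac\nu2(m-1)\tau_S\le T+\frac47\nu(k-1)\frac T{1.4},
\]
which proves Eq.~\eqref{eq:strongsum}.

Put $y=\nu(k-1)\ge\nu$. Adding Eqs.~\eqref{eq:weaksum} and \eqref{eq:strongsum} gives
\[
\sum_ie_\nu(\delta_i)\le(1+0.77+1.18y)\,T<(1+2^y)\,T.
\]
The last step holds because the minimum of $2^y-1.18y$, attained at $2^y=1.18/\ln2$, exceeds $0.79$.
\end{IEEEproof}

The last lemma is used for product distributions.

\begin{lemma}\label{lem:two}
For $\alpha\in(0,1)$ and $\beta\in[0,1]$, let
\[
\chi(u)=\frac{(u-\alpha)(\beta-\alpha)}{\alpha(1-\alpha)},\qquad
c=\max\Big\{0,\ \frac{\Gamma(\beta)+d(\beta\|\alpha)-\Gamma(\alpha)-\Gamma'(\alpha)(\beta-\alpha)}{\Gamma(\alpha)}\Big\}.
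\]
Then $\chi(u)-\ln(1+\chi(u))\ge c\,d(u\|\alpha)$ for all $u\in[0,1]$.
\end{lemma}
\begin{IEEEproof}
By continuity we may assume $0<\beta<1$. Since the left side is nonnegative, we may also assume $c>0$. Let $F(u)$ be the left side minus the right side.

We first check the endpoints. With $r=\beta/\alpha$ and $R=(1-\beta)/(1-\alpha)$, expanding the definition of $c$ gives
\[
c\,\Gamma(\alpha)=(r-1-\ln r)\ln\frac1{1-\alpha}+(R-1-\ln R)\ln\frac1\alpha+\ln r\ln R+d(\beta\|\alpha).
\]
Since $F(0)=R-1-\ln R-c\ln\frac1{1-\alpha}$, it follows that
\[
F(0)\ln\frac1\alpha=(r-1-\ln r)\ln(1-\alpha)-\ln r\ln R-d(\beta\|\alpha).
\]
Let $g(t)=-\ln(1-t)/t$. This function is increasing and satisfies $\frac d{dt}[(1-t)g(t)]=(1-g(t))/t$. The last expression equals
\[
\beta\Big[(g(\beta)-1)\ln r+(1-\beta)g(\beta)-(1-\alpha)g(\alpha)\Big]=\beta\int_\alpha^\beta\frac{g(\beta)-g(t)}t\,dt\ge0.
\]
Thus $F(0)\ge0$. Replacing $(\alpha,\beta,u)$ by $(1-\alpha,1-\beta,1-u)$ gives $F(1)\ge0$.

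On $(0,1)$, the second derivative $F''$ has the sign of the concave quadratic
\[
(\chi')^2u(1-u)-c\,(1+\chi(u))^2.
\]
So the set $J$ on which $F''\ge0$ is an interval. We have $F(\alpha)=F'(\alpha)=0$. If $\alpha\notin J$, then $F$ would be strictly concave between $\alpha$ and one of the endpoints $0,1$, and hence negative at that endpoint. Therefore $\alpha\in J$, and $F\ge0$ on $J$ by convexity. On each of the two remaining intervals, $F$ is concave with nonnegative end values. Hence $F\ge0$ on $[0,1]$.
\end{IEEEproof}

\end{document}
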